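# Group Logistic Regression with $l_{p,q}$ Regularization under Gaussian Design: How the Error Depends on $q$ and on the Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study logistic regression with $l_{p,q}$ regularization, $0<q\le1\le p$, for a well-specified model with Gaussian design. There are $n$ observations and $r$ groups of size at most $m$, of which $S$ are active. The linear predictor has standard deviation $B\ge1$ and mean at most $B$ in absolute value. Put $\eta=S(m+\ln(er/S))/n$. If a population group restricted eigenvalue condition holds and $\eta B^{(2+q)/(2-q)}$ is small, we prove that a suitable penalty level gives a Kullback–Leibler error of order at most $\eta+q^2\eta^{2-q}B^{1+q}$. We also prove a two-sided global recovery bound. For $p=2$, standard Gaussian design, equal group sizes, $S\ge2$ and $r\ge n^2$, this is the exact worst-case order of the in-sample error under the best data-driven penalty level, with absolute constants. In that setting, a fixed $q<1$ attains the minimax rate $\eta$ precisely when $\eta B^{(1+q)/(1-q)}$ is bounded. The choice $q=1/\ln n$ attains it as soon as $\eta B$ is small.

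**Keywords:** logistic regression; group sparsity; oracle inequality; $l_{p,q}$ regularization; signal strength; lower bound

**MSC:** 62J07; 62J12

## 1. Introduction

When explanatory variables come in groups, a penalty acting on whole groups can select variables and estimate their effects at the same time. Let the coordinates of $\beta\in\mathbb R^d$ be partitioned into groups $\mathcal G_1,\dots,\mathcal G_r$ of size at most $m$. Given rows $X_i$ and labels $y_i\in\{0,1\}$, we consider the model

$$\min_\beta\ F(\beta):=f(\beta)+\lambda P(\beta),\qquad P(\beta):=\|\beta\|_{p,q}^q=\sum_{j=1}^r\|\beta_{\mathcal G_j}\|_p^q, \tag{1}$$

where $f(\beta)=\frac1n\sum_i[\ln(1+e^{X_i\beta})-y_iX_i\beta]$ and $0<q\le1\le p$.

For least squares, Hu et al. [2] proved an oracle inequality for this penalty under a group restricted eigenvalue condition (GREC); related results for concave penalties are in [3,4]. Zhang, Wei and Liu [1] carried the argument over to (1) and stated a bound of order $\lambda^{2/(2-q)}$. Their reference vector $\bar\beta$ minimizes the empirical loss, so sampling error is not covered. Their level set $\{F\le\lambda P(\bar\beta)\}$ is empty when $\lambda P(\bar\beta)<\inf f$. Their proof also uses a lower bound $\gamma$ on the Hessian in all directions, which is unavailable when $d>n$.

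The fast rates for sparse logistic regression in [5–8] involve a bound on the log-odds or a Bernstein constant, and these deteriorate as the signal strength $B$ grows. The sharp dependence on $B$ is known for the unpenalized estimator with Gaussian design. Chardon, Lerasle and Mourtada [9] obtained the excess risk $O(d/n)$ for $n\gtrsim Bd$, and Chen and Mazumdar [10] refined the Euclidean error. Estimation of the direction of $\bar\beta$ alone is studied in [11] and, for sparse vectors, in [12]. We have not found a result that determines the dependence on $B$ and $q$ for (1).

Let $\bar\beta$ vanish outside a set $\mathcal S$ of $S\ge1$ groups, and let $\sigma(z)=1/(1+e^{-z})$. Our statistical results use the following assumption.

**(A)** The pairs $(X_i,y_i)$ are i.i.d. and $\mathbb P(y_i=1\mid X_i)=\sigma(X_i\bar\beta)$. The row $X_i$ is Gaussian with mean $\mu$, possibly degenerate, so an intercept column is allowed. The seminorm $\|v\|_\Sigma:=(\mathbb E(X_1v)^2)^{1/2}$ is at most $\|v\|_p$ for every $v$ supported on one group. Finally, $B:=\operatorname{sd}(X_1\bar\beta)\ge1$ and $|\mu\bar\beta|\le B$.

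We measure the error by the in-sample Kullback–Leibler divergence and by the excess risk:

$$D(\beta):=f(\beta)-f(\bar\beta)-\nabla f(\bar\beta)^T(\beta-\bar\beta),\qquad \mathcal E(\beta):=\mathbb Ef(\beta)-\mathbb Ef(\bar\beta). \tag{2}$$

If $\nabla f(\bar\beta)=0$, then $D$ is the quantity bounded in [1]. Fix any $L\ge m+\ln(er/S)$ and put $\eta=SL/n$. Under (A), a GREC and $n\gtrsim SL\,B^{(2+q)/(2-q)}$, we show that a suitable $\lambda$ gives

$$D+\mathcal E\ \lesssim\ \eta+q^2\eta^{2-q}B^{1+q}. \tag{3}$$

For $p=2$ and standard Gaussian design with many groups of equal size, we show that no choice of $\lambda$ improves (3) for $D$ in the worst case.

The proofs rest on the fact, central to [9], that the curvature of the risk is $B^{-3}$ along $\bar\beta$ and $B^{-1}$ across it. The method of [1,2] uses only the smaller number and would give $\eta B^{2q/(2-q)}$, which never reaches the rate $\eta$ for fixed $q$ and growing $B$. We use that $P$ is smooth along the ray through $\bar\beta$, so that its singularity meets only the larger curvature. The radial first-order condition was used for the unpenalized estimator in [10]. The plan of our lower bound, a noise barrier followed by a bias argument, is that of Bellec [13] for convex penalties in linear regression.

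Section 2 proves the oracle inequality and the global recovery bound. Section 3 proves the lower bounds, and Section 4 concludes.

For a set $\mathcal J$ of groups, $\beta_{\mathcal J}$ keeps these groups and sets the others to zero. The positive constants $c,C$ may change from line to line. They are absolute, and in particular independent of $p$ and $q$, unless a subscript shows otherwise. We write

$$N=\frac nB,\qquad \tau=\sqrt{\frac LN},\qquad \lambda_0=\frac{L}{n\tau^q},\qquad Lev_F(\bar\beta)=\{\beta:F(\beta)\le F(\bar\beta)\}.$$

Thus $B\lambda_0=\tau^{2-q}$ and $S\tau^2=B\eta$. This level set contains that of [1] and all global minimizers of (1).

## 2. Theoretical Analysis

We first collect inequalities for the penalty and the loss. Except in Proposition 2, we assume (A) and $B\eta\le c_0$ for a small absolute constant $c_0$. Besides the Bernstein, symmetrization and contraction inequalities, we use two Gaussian facts [14,15].

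- An $A$-Lipschitz function of a standard Gaussian vector exceeds its mean by $A\sqrt{2x}$ with probability at most $e^{-x}$.
- (Chevet.) Let $\Gamma$ be a standard Gaussian matrix, let $Z,Z'$ be standard Gaussian vectors, let $W$ lie in the Euclidean unit ball, and let $\|\cdot\|\le A\|\cdot\|_2$ be a norm. Then $\mathbb E\sup_{w\in W}\|\Gamma w\|\le C(\mathbb E\|Z\|+A\,\mathbb E\sup_{w\in W}|Z'^Tw|)$.

The first lemma is an instance of Maurey's empirical method; see [16] for a similar use.

**Lemma 1.** *For every $w$, every set $\mathcal J$ of groups and every integer $k\ge1$, there is a random vector $\tilde w$ with at most $|\mathcal J|+2k$ nonzero groups such that*

$$\mathbb E\tilde w=w,\qquad \mathbb E\|\tilde w\|_\Sigma\le\|w\|_\Sigma+k^{1/2-1/q}P(w_{\mathcal J^c})^{1/q}.$$

*Moreover, for $k\ge S$, the set $W_k=\{w:\|w\|_\Sigma\le1,\ P(w_{\mathcal S^c})\le k^{1-q/2}\}$ satisfies*

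$$\mathbb E\sup_{w\in W_k}|(X_1-\mu)w|\le C\sqrt{kL}. \tag{4}$$

**Proof.** Put $T=P(w_{\mathcal J^c})$. Keep the groups in $\mathcal J$ and the $k$ largest other groups. Each remaining group has $p$-norm at most $(T/k)^{1/q}$, so the sum $A$ of these norms is at most $k^{1-1/q}T^{1/q}$. Replace the remaining part of $w$ by the average of $k$ independent vectors, each equal to $Aw_{\{j\}}/\|w_{\{j\}}\|_p$ with probability $\|w_{\{j\}}\|_p/A$. Then $\mathbb E\tilde w=w$ and $\mathbb E\|\tilde w-w\|_\Sigma^2\le A^2/k$, which proves the first claim.

Taking $\mathcal J=\mathcal S$, the supremum in (4) is at most twice the supremum of $|(X_1-\mu)v|$ over $v$ with $\|v\|_\Sigma\le1$ and at most $3k$ nonzero groups. The latter is bounded by a maximum of at most $e^{3kL}$ chi variables with at most $3km$ degrees of freedom. Gaussian concentration gives (4). $\square$

Put $Y_i=2y_i-1$, $z_i=Y_iX_i\bar\beta$, and

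$$\ell(z)=\ln(1+e^{-z}),\qquad h(z)=z\ell'(z),\qquad \omega(z)=\ell(z/16).$$

Then $f(\beta)=\frac1n\sum_i\ell(Y_iX_i\beta)$ and $\beta^T\nabla f(\beta)=\frac1n\sum_ih(Y_iX_i\beta)$. The functions $\ell'$ and $h'$ are bounded, and

$$|\ell''|+|h''|\le Ce^{-|z|/2},\qquad \ell+|\ell'|+|h|+|h'|+(1+z^2)e^{-|z|/4}\le C\omega. \tag{5}$$

Let $I_\pm=\{i:Y_i=\pm1,\ \frac12\le z_i\le1\}$ and $\chi=\frac1N\sum_ih(z_i)$.

**Lemma 2.** *With probability at least $1-Ce^{-SL}$, we have $cN\le|I_\pm|\le CN$, $\sum_i\omega(z_i)\le CN$, and*

$$|\chi|+\Big|\frac1N\sum_iY_i\ell'(z_i)\Big|\le C\sqrt{B\eta},\qquad \Big|\frac1N\sum_iY_ih'(z_i)\Big|\le C\Big(\sqrt{B\eta}+\frac1B\Big).$$

*Moreover, $\mathbb P(|\chi|>C\sqrt{Bx/n})\le2e^{-x}$ for $1\le x\le SL$.*

**Proof.** The density $g$ of $X_1\bar\beta$ satisfies $g\le1/B$ and $|g'|\le1/B^2$ everywhere, and $g\ge c/B$ on $[-1,1]$. The pair $(z_1,Y_1)$ has density $g(Yz)\sigma(z)$. Hence $\mathbb P(1\in I_\pm)\asymp1/B$ and $\mathbb Ee^{\omega(z_1)}\le1+C/B$. Chernoff's inequality gives the first two claims with probability at least $1-Ce^{-cN}$, and $cN\ge SL$.

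The variables $h(z_1)$, $Y_1\ell'(z_1)$ and $Y_1h'(z_1)$ have $j$-th absolute moments at most $C^jj!/B$. The first two are centered, because $Y_1\ell'(z_1)=\sigma(X_1\bar\beta)-y_1$. The third has mean $\int h'(z)\sigma(z)[g(z)-g(-z)]dz=O(B^{-2})$. Bernstein's inequality gives the remaining claims. $\square$

Let $H=\{w:\operatorname{Cov}(X_1w,X_1\bar\beta)=0\}$. Every $\beta$ has a unique decomposition $\beta=(1+s)\bar\beta+w$ with $w\in H$. We attach to it the quantities

$$\rho=\|w\|_\Sigma,\qquad t=|s|+\rho,\qquad T=P(\beta_{\mathcal S^c})=P(w_{\mathcal S^c}),$$

$$k=\max\{S,\lceil T/\tau^q\rceil\},\qquad \nu=\tau\sqrt k,\qquad \zeta=\sqrt{BD(\beta)}.$$

These definitions give

$$B\eta\le\nu^2\le B\eta+B\lambda_0T,\qquad w\in(\rho+\nu)W_k. \tag{6}$$

Put $G_i=Y_i(X_i-\mu)$. Given $\mathcal Z=(z_i,Y_i)_{i\le n}$, the restrictions of the $G_i$ to $H$ are independent copies of the restriction of $X_1-\mu$. The $i$-th margin of $\beta$ is $z_i+\Delta_i$, where

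$$\Delta_i=sz_i+Y_i\,\mu w+G_iw.$$

**Lemma 3.** *Fix $\mathcal Z$ in the event of Lemma 2, and fix $a\in\mathbb R^n$. With conditional probability at least $1-Ce^{-SL}$, every $w\in H$ with $\nu\le1$ satisfies:*

*(a) $|\sum_ia_iG_iw|\le C\|a\|_2\sqrt N\,\nu(\rho+\nu)$;*

*(b) $|I_+|^{-1}\sum_{i\in I_+}|G_iw|\ge\frac34\operatorname{sd}(X_1w)-C\nu(\rho+\nu)$;*

*(c) $G_iw=u_i+v_i$ with $|u_i|\le C(\rho+\nu)(1+|z_i|)$ and $\|v\|_2\le C(\rho+\nu)\sqrt N$.*

**Proof.** Fix $k\ge S$ with $kL\le N$, and take all suprema over $W_k\cap H$. By (4), the supremum of $|\sum_ia_iG_iw|$ has mean at most $C\|a\|_2\sqrt{kL}$. As in [17], symmetrization and contraction show that the supremum of

$$|I_+|^{-1}\Big|\sum_{i\in I_+}(|G_iw|-\mathbb E|G_iw|)\Big|$$

has mean at most $C\sqrt{kL/N}$. Here $\mathbb E|G_iw|\ge\frac34\operatorname{sd}(X_1w)$.

For (c), let $\|\cdot\|_*$ be the norm on $\mathbb R^n$ with unit ball $\{u+v:|u_i|\le1+|z_i|,\ \|v\|_2\le\sqrt N\}$. Then $\|\cdot\|_*\le N^{-1/2}\|\cdot\|_2$. A standard Gaussian vector $Z$ satisfies

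$$\mathbb E\|Z\|_*\le1+\Big(\frac1N\sum_i\mathbb E\,Z_i^2\mathbf 1\{|Z_i|>1+|z_i|\}\Big)^{1/2}\le1+\Big(\frac CN\sum_i\omega(z_i)\Big)^{1/2}\le C.$$

Chevet's inequality and (4) give $\mathbb E\sup\|(G_iw)_i\|_*\le C$.

The three suprema are Lipschitz functions of a standard Gaussian matrix, with constants $\|a\|_2$, $CN^{-1/2}$ and $N^{-1/2}$. We apply Gaussian concentration with $x=kL$ and sum the probabilities over $k\ge S$. The claims follow from (6), homogeneity and $\sqrt{kL}=\nu\sqrt N$. $\square$

Let $\Omega$ be the event on which Lemma 2 holds and Lemma 3 holds for the four vectors $(\ell'(z_i))_i$, $(h'(z_i))_i$, $\mathbf 1_{I_+}$ and $\mathbf 1_{I_-}$. Each has Euclidean norm at most $C\sqrt N$, and $\mathbb P(\Omega)\ge1-Ce^{-SL}$.

**Proposition 1.** *There is an absolute $c_1\in(0,\frac12]$ such that, on $\Omega$, every $\beta$ with $\nu\le c_1$ satisfies*

*(i) $t\le C(\zeta+\zeta^2+\nu^2)$;*

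*(ii) $B|f(\beta)-f(\bar\beta)-D(\beta)|\le C\nu(t+\nu)$.*

*If also $t\le c_1$, then*

*(iii) $BD(\beta)\le C(t+\nu)^2$;*

*(iv) $|B\beta^T\nabla f(\beta)-(1+s)\chi-\kappa_ns|\le C[(t+\nu)^2+\rho/B]$, where $\kappa_n=\frac1N\sum_iz_i^2\ell''(z_i)\in[c,C]$.*

*Finally, $B\mathcal E(\beta)\le Ct^2$ for every $\beta$ with $t\le c_1$.*

**Proof.** Put $K(z,u)=\ell(z+u)-\ell(z)-\ell'(z)u\ge0$, so that $\zeta^2=\frac1N\sum_iK(z_i,\Delta_i)$. For $|z|\le J$, Taylor's formula gives $K(z,u)\ge\frac12\ell''(J+1)\,u^2/(1+|u|)$. The last expression is convex in $|u|$. By Jensen's inequality, any set $I$ of at least $cN$ indices with $|z_i|\le J$ satisfies

$$\frac1{|I|}\sum_{i\in I}|\Delta_i|\le C_J(\zeta+\zeta^2). \tag{7}$$

Put $E=\zeta+\zeta^2+\nu(\rho+\nu)$, and let $\bar z_\pm\in[\frac12,1]$ be the mean of $z_i$ over $I_\pm$. Averaging $\Delta_i$ over $I_\pm$ and using (7) and Lemma 3(a), we get $|s\bar z_\pm\pm\mu w|\le CE$. Adding the two expressions gives $|s|\le CE$, and then $|\mu w|\le CE$. Now (7) and Lemma 3(b) give $\operatorname{sd}(X_1w)\le CE$. Thus $t\le CE$, and the term $C\nu\rho$ is absorbed when $c_1$ is small. This proves (i).

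The left side of (ii) equals $|\frac1N\sum_i\ell'(z_i)\Delta_i|$. Hence (ii) follows from Lemma 2, Lemma 3(a) and $\sqrt{B\eta}\le\nu$.

Let $\psi\in\{\ell,h\}$ and $|u|\le(1+|z|)/2$. By (5), $|\psi''|\le Ce^{-|z|/4}$ between $z$ and $z+u$, and $\psi''$ is bounded everywhere. Expanding first in $v$ and then in $u$, we get

$$|\psi(z+u+v)-\psi(z)-\psi'(z)(u+v)|\le C(e^{-|z|/4}u^2+v^2). \tag{8}$$

By Lemma 3(c), $\Delta_i=u_i+v_i$ with $|u_i|\le C(t+\nu)(1+|z_i|)\le(1+|z_i|)/2$ and $\|v\|_2^2\le C(t+\nu)^2N$. The remainders in (8) therefore sum to at most $CN(t+\nu)^2$. For $\psi=\ell$, this is (iii).

For $\psi=h$, the linear part is

$$\frac1N\sum_ih'(z_i)\Delta_i=s(\chi+\kappa_n)+\frac{\mu w}N\sum_iY_ih'(z_i)+\frac1N\sum_ih'(z_i)G_iw.$$

Lemmas 2 and 3(a) give (iv), including the bounds on $\kappa_n$.

Lastly, $\mathcal E(\beta)=\mathbb EK(z_1,\Delta_1)$. Apply (8) with $v=G_1w\,\mathbf 1\{|G_1w|>\rho(1+|z_1|)\}$ and $u=\Delta_1-v$. This gives $\mathcal E(\beta)\le Ct^2\,\mathbb E\omega(z_1)\le Ct^2/B$. $\square$

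We use the following variant of the condition in [2]. It has cone constant $2$ and concerns only the set $\mathcal S$.

**Definition 1.** *A seminorm $\|\cdot\|$ satisfies the $(p,q)$-GREC with constant $\phi>0$ if $\phi\|w_{\mathcal S}\|_{p,2}\le\|w\|$ whenever $P(w_{\mathcal S^c})\le2P(w_{\mathcal S})$.*

For $\|\cdot\|_\Sigma$, assumption (A) forces $\phi\le1$. By Hölder's inequality, the GREC implies for every $w$ that

$$P(w_{\mathcal S})\le S^{1-q/2}(\|w\|/\phi)^q+\tfrac12P(w_{\mathcal S^c}). \tag{9}$$

The next result is deterministic and holds for any design and any labels.

**Proposition 2.** *Let $\|\cdot\|$ satisfy the $(p,q)$-GREC, and let $\kappa>0$ and $\xi\ge0$. Suppose that $\beta=(1+s)\bar\beta+w\in Lev_F(\bar\beta)$, with $s\ge-\frac12$ and $T=P(\beta_{\mathcal S^c})$, satisfies*

$$f(\beta)-f(\bar\beta)\ge\kappa(s^2+\|w\|^2)-\xi-\lambda T/4. \tag{10}$$

*Put $R=S[\lambda^2(\kappa\phi^2)^{-q}]^{1/(2-q)}+(q\lambda P(\bar\beta))^2/\kappa$, omitting the second term if $s=0$. Then*

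$$\kappa(s^2+\|w\|^2)+\lambda T/2\le4R+2\xi,\qquad f(\beta)-f(\bar\beta)+\lambda T\le6R+2\xi.$$

**Proof.** The function $P$ is subadditive, and $1-(1+s)^q\le2q|s|$. With (9), this gives

$$P(\beta)-P(\bar\beta)\ge T/2-2q|s|P(\bar\beta)-S^{1-q/2}(\|w\|/\phi)^q. \tag{11}$$

For $A,u\ge0$, separating the cases $u^{2-q}\ge2A/\kappa$ and $u^{2-q}<2A/\kappa$ gives

$$Au^q\le\tfrac\kappa2u^2+2(A^2\kappa^{-q})^{1/(2-q)}. \tag{12}$$

Also $2A|s|\le\frac\kappa2s^2+2A^2/\kappa$. Since $F(\beta)\le F(\bar\beta)$, we obtain

$$f(\beta)-f(\bar\beta)+\lambda T/2\le\tfrac\kappa2(s^2+\|w\|^2)+2R.$$

Combining this with (10) gives the first claim. Inserting the first claim into the last display gives the second. $\square$

**Remark 1.** The proof of Theorem 1 in [1] uses (10) with $s=\xi=0$, the Euclidean norm and $\kappa=\gamma/2$. With $\phi=\phi_{p,q}(S,S)/\gamma$ in the notation of [1], Proposition 2 recovers that oracle inequality up to the factor $6$. It has the power $S^1$ in place of $S^{2(1-2^{-K})/(2-q)}$, where $K$ is the least integer with $2^{K-1}q\ge1$. The latter exponent is larger unless $2^{K-1}q=1$.

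We now state the oracle inequality. It has a selection term and a shrinkage term,

$$R_1=\eta+S\big(\lambda^2B^q\phi^{-2q}\big)^{1/(2-q)},\qquad R_2=B\big(q\lambda P(\bar\beta)\big)^2.$$

**Theorem 1.** *There are absolute constants $c_0,C_0,C$ with the following property. Assume (A), let $\|\cdot\|_\Sigma$ satisfy the $(p,q)$-GREC with constant $\phi$, and suppose that*

$$\lambda\ge C_0\lambda_0,\qquad B\eta\le c_0,\qquad B\lambda P(\bar\beta)\le c_0. \tag{13}$$

*Then, with probability at least $1-Ce^{-SL}$, every $\beta^*\in Lev_F(\bar\beta)$ satisfies*

$$D(\beta^*)+\mathcal E(\beta^*)+\lambda\|\beta^*_{\mathcal S^c}\|_{p,q}^q\le C(R_1+R_2). \tag{14}$$

**Proof.** We work on $\Omega$ and decompose $\beta^*$ as above. Since $f\ge0$, Lemma 2 gives $\lambda T\le F(\bar\beta)\le C/B$. By (6), $\nu^2\le c_0+C/C_0$, which is as small as we wish.

On the level set, $B(f(\beta^*)-f(\bar\beta))\le c_0$. Parts (i) and (ii) of Proposition 1 give

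$$\zeta^2\le c_0+C\nu(\zeta+\zeta^2+\nu),$$

so $\zeta^2\le C(c_0+\nu^2)$. Hence $t\le C(\zeta+\nu^2)\le c_1$. Using (ii) again, we get

$$B(f(\beta^*)-f(\bar\beta))\ge\zeta^2-C\nu(t+\nu)\ge ct^2-C\nu^2\ge ct^2-CB\eta-CB\lambda_0T.$$

For large $C_0$, this is (10) with $\kappa=c/B$ and $\xi=C\eta$. Proposition 2 and (6) yield

$$t^2+\nu^2+B\lambda T\le CB(R_1+R_2). \tag{15}$$

The bounds on $D$ and $\mathcal E$ in Proposition 1 now give (14). $\square$

The next theorem is the global recovery bound. It determines the order of the error whenever the shrinkage dominates.

**Theorem 2.** *Under the assumptions of Theorem 1, let $1\le x\le SL$ and put*

$$b=qB^2\lambda P(\bar\beta),\qquad V=\sqrt{BR_1}+B^2R_1+\sqrt{B^3x/n}.$$

*With probability at least $1-Ce^{-x}$, every local minimizer $\beta^*$ of (1) in $Lev_F(\bar\beta)$, and in particular every global minimizer, satisfies*

$$cb-CV\le\|\beta^*-\bar\beta\|_\Sigma\le C(b+V). \tag{16}$$

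*If also $\phi\|v\|_2\le\|v\|_\Sigma$ for all $v$ with at most $2S$ nonzero groups, then $\|\beta^*-\bar\beta\|_2\le C^{1/q}\phi^{-2}(b+V)$.*

**Proof.** We work on $\Omega\cap\{|\chi|\le C\sqrt{Bx/n}\}$. Differentiating $u\mapsto F(u\beta^*)$ at $u=1$ gives

$$\beta^{*T}\nabla f(\beta^*)=-q\lambda P(\beta^*). \tag{17}$$

By subadditivity, (9), (12) and (15),

$$\lambda|P(\beta^*)-(1+s)^qP(\bar\beta)|\le\lambda P(w)\le C(R_1+R_2).$$

We insert this and (17) into Proposition 1(iv) and multiply by $B$. Since $B^2R_2=b^2/B\le c_0b$, we obtain

$$|\kappa_nBs+(1+s)^qb|\le C(V+c_0b+\rho).$$

For small $c_0$, it follows that $B|s|\le C(b+V+\rho)$ and $b\le C(B|s|+\rho+V)$. Moreover, (15) gives $\rho\le C(b+V)$.

Put $v=\beta^*-\bar\beta=s\bar\beta+w$. Since $w\in H$, we have $\|v\|_\Sigma\ge B|s|$. Together with $\|\bar\beta\|_\Sigma\le\sqrt2B$, this gives $\|v\|_\Sigma\asymp B|s|+\rho$, and (16) follows.

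For the last claim, the level set and (10) give $T-P(v_{\mathcal S})\le C\eta/\lambda+T/4$. Here $\eta/\lambda\le S^{1-q/2}(B\eta)^{q/2}$. Applying (9) to $v$ and using (16), we get $P(v)\le CS^{1-q/2}((b+V)/\phi)^q$. Lemma 1 with $\mathcal J=\emptyset$ and $k=S$ then gives

$$\phi\|v\|_2\le\mathbb E\|\tilde v\|_\Sigma\le C^{1/q}(b+V)/\phi.\qquad\square$$

**Corollary 1.** *Assume (A) and the $(p,q)$-GREC for $\|\cdot\|_\Sigma$. Each of the following bounds holds on $Lev_F(\bar\beta)$ with probability at least $1-Ce^{-SL}$.*

*(a) If $\lambda=C_0\lambda_0$ and $n\ge C_\phi SL\,B^{(2+q)/(2-q)}$, then $D+\mathcal E\le C_\phi(\eta+q^2\eta^{2-q}B^{1+q})$.*

*(b) If $q=1/\ln n$, $\lambda=2C_0L/n$, $\phi\ge1/n$ and $n\ge CSLB$, then $D+\mathcal E\le C\eta$.*

**Proof.** The GREC gives $P(\bar\beta)\le S^{1-q/2}(\sqrt2B/\phi)^q$. Put

$$\delta=(B\eta)^{1-q/2}B^q=\big(\eta B^{(2+q)/(2-q)}\big)^{1-q/2},\qquad\text{so that}\qquad \delta^2/B=\eta^{2-q}B^{1+q}. \tag{18}$$

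In case (a), $B\lambda P(\bar\beta)\le C_\phi\delta$, so (13) holds. Also $R_1\le C_\phi\eta$ and $R_2\le C_\phi q^2\delta^2/B$.

In case (b), $n^{-1/2}\le\tau\le1$, so $C_0\lambda_0\le\lambda\le2C_0\lambda_0$. Moreover $\phi^{-q}\le e$ and $B^q\le e$. Hence $\lambda P(\bar\beta)\le C\eta$, $R_1\le C\eta$ and $R_2\le CB\eta^2\le C\eta$. In both cases Theorem 1 applies. $\square$

**Remark 2.** The tuning in (b) does not use $B$. It extends the excess risk bound of [9] to group sparse vectors, with $SL$ in place of $d$ and no further logarithmic factor.

If $r=S=1$, then $T=0$ and the proofs of (14) and (16) allow $\lambda=0$. For $X_i\sim N(0,I_d)$, $n\ge CBd$ and $1\le x\le d$, the maximum likelihood estimator therefore has error at most $C(\sqrt{Bd/n}+B^2d/n+\sqrt{B^3x/n})$ with probability at least $1-Ce^{-x}$. This removes the factor $\ln(nB)$ from the term $B^2d/n$ in [10, Theorem 3.2].

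## 3. Lower Bounds

We now show that both terms of (3) are necessary, in the following setting.

**(B)** Assumption (A) holds with $X_i\sim N(0,I_d)$ and $p=2$. All groups have size $m$, $r\ge n^2$, and $L=m+\ln(er/S)$.

Here $\phi=1$ and $B=\|\bar\beta\|_2$. When $B\eta$ is small, $n$ is large, $S\le n$ and $L\ge\frac12\ln r\ge\ln n$.

The quantity $K(z,u)$ is the Kullback–Leibler divergence between the Bernoulli laws with parameters $\sigma(-z)$ and $\sigma(-z-u)$. It dominates their squared Hellinger distance, so

$$\sigma(-z-u)\le2\sigma(-z)+2K(z,u). \tag{19}$$

The first step shows that an accurate minimizer requires $\lambda\gtrsim\lambda_0$.

**Lemma 4.** *Assume (B) and $B\eta\le c$. With probability at least $0.99$, for every $\lambda>0$ and every global minimizer $\hat\beta$ of (1), the inequality $BD(\hat\beta)\le1$ implies $\lambda\ge c\lambda_0$.*

**Proof.** Fix $\mathcal Z$ in the event of Lemma 2, and let $e=\mathbf 1_{I_+}/\sqrt{|I_+|}$. For $j\notin\mathcal S$, the matrix $G^{(j)}$ with rows $(G_i)_{\mathcal G_j}$ is standard Gaussian. Form $Q\ge cn^{3/2}$ disjoint blocks of $M=\lceil r^{1/4}\rceil$ such groups.

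In each block, choose the $j$ that maximizes $\Lambda=\|G^{(j)T}e\|_2$, and let $v=G^{(j)T}e/\Lambda$. Then

$$G^{(j)}v=\Lambda e+Z,$$

where $Z\sim N(0,I-ee^T)$ is independent of $\Lambda$. The variable $\Lambda$ is a maximum of $M$ independent chi variables with $m$ degrees of freedom, and $L\asymp m+\ln M$. Thus $\mathbb P(\Lambda\ge c\sqrt L)\ge\frac12$ and $\mathbb E\Lambda^2\le CL$.

For a small absolute $\alpha\in(0,1)$, put $A_i=1-\exp(-\alpha\tau(\Lambda e_i+Z_i))$. We have $\mathbb Ee^{-\alpha\tau Z_i}\le1+\alpha^2\tau^2$, and $e_i\asymp N^{-1/2}$ on $I_+$. Also $|A_i|\le\tau(\Lambda e_i+|Z_i|)e^{|Z_i|}$. Therefore

$$\mathbb EA_i\ge c\alpha\tau^2\mathbf 1_{I_+}(i)-\alpha^2\tau^2,\qquad \mathbb EA_i^2\le C\tau^2.$$

Let $\bar A$ be the average of the vectors $A$ over the $Q$ independent blocks. Then $\mathbb E\|\bar A-\mathbb E\bar A\|_2^2\le Cn\tau^2/Q$. Hence $\|\bar A-\mathbb E\bar A\|_2\le\tau n^{-1/8}$ with probability at least $1-Cn^{-1/4}$. This event does not involve $\lambda$.

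Now let $\hat\beta$ be a global minimizer with $\zeta\le1$, and put $\pi_i=\sigma(-Y_iX_i\hat\beta)$. By (19), $\sum_i\pi_i\le CN$, and so $\|\pi\|_2\le C\sqrt N$. By (7), $|\Delta_i|\le C$ for at least half of the indices in $I_+$, so $\sum_{i\in I_+}\pi_i\ge cN$.

Adding $\alpha\tau v$ to group $j$ of $\hat\beta$ increases $P$ by at most $\tau^q$. Moreover,

$$\ell(z+u)-\ell(z)=\ln\big(1+\sigma(-z)(e^{-u}-1)\big)\le\sigma(-z)(e^{-u}-1).$$

Optimality thus gives $n\lambda\tau^q\ge\sum_i\pi_iA_i$ for each block. Averaging over the blocks, we get

$$n\lambda\tau^q\ge(c\alpha-C\alpha^2)L-C\sqrt L\,n^{-1/8}\ge cL,$$

once $\alpha$ is fixed small and $n$ is large. $\square$

**Theorem 3.** *Assume (B), and let $\bar\beta$ have $S$ nonzero groups, each of norm $B/\sqrt S$. Each of the following statements holds with probability at least $3/4$, simultaneously for all $\lambda>0$ and all global minimizers $\hat\beta$ of (1).*

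*(a) If $\eta B^{(2+q)/(2-q)}\le c$, then $D(\hat\beta)+\eta\ge c\,q^2\eta^{2-q}B^{1+q}$.*

*(b) If only $B\eta\le c_q$, then $D(\hat\beta)+\eta\ge c_q\min\{\eta^{2-q}B^{1+q},\,1/(B\ln(eB))\}$.*

**Proof.** Here $B\lambda_0P(\bar\beta)=\delta$, with $\delta$ as in (18). We choose a small $\theta$ and then a small $\varepsilon$. Both are absolute in case (a) and depend on $q$ in case (b). We may assume $B\eta\le\varepsilon^2$, and also $\delta\le\varepsilon$ in case (a).

If $\zeta>\varepsilon$ in case (a), or $\zeta^2\ln(eB)>\varepsilon^2$ in case (b), the claim is immediate. So assume the contrary; in both cases $\zeta\le\varepsilon$. By (18), it suffices to prove

$$q\delta\le C_\theta(\zeta+\sqrt{B\eta}). \tag{20}$$

Choose $J=J(\theta)\ge1$ with $\mathbb E\,\omega(z_1)\mathbf 1\{|z_1|>J\}\le\theta^2/(20B)$, and put $\mathcal T=\{i:|z_i|>J\}$. We work on the intersection of four events: $\Omega$, the event of Lemma 4, the event $\sum_{i\in\mathcal T}\omega(z_i)\le\theta^2N$, and the event of Lemma 3 for $a_i=\ell'(z_i)\mathbf 1_{\mathcal T}(i)$. By Markov's inequality, this intersection has probability at least $3/4$.

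On it, $\lambda\ge c\lambda_0$. Since $cN\le|\mathcal T^c|\le C_\theta N$, inequality (7) gives

$$\frac1N\sum_{i\notin\mathcal T}|\Delta_i|\le C_\theta\zeta. \tag{21}$$

*Step 1: the penalty of $\hat\beta$ is small.* In case (a), we use $F(\hat\beta)\le F(\bar\beta)$. The Lipschitz property of $\ell$ outside $\mathcal T$ and its positivity on $\mathcal T$ give $B\lambda(P(\hat\beta)-P(\bar\beta))\le C_\theta\zeta+C\theta^2$. Hence

$$B\lambda_0P(\hat\beta)\le\delta+C_\theta\zeta+C\theta^2.$$

In case (b), we use that for all $z,u$ and all $M\ge0$,

$$-h(z+u)\le C\omega(z)+2MK(z,u)+Ce^{-M/2}.$$

To see this, put $x=z+u$, so that $-h(x)=x\sigma(-x)$. This is nonpositive for $x\le0$, and at most $Ce^{-x/2}$ for $x\ge\min\{M,|z|\}$. For the remaining $x$, it is at most $2|h(z)|+2MK(z,u)$ by (19).

We apply the inequality on $\mathcal T$ with $M=2\ln(B/\theta^2)$. Outside $\mathcal T$, we use (21) and the Lipschitz property of $h$. Then (17) gives

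$$qB\lambda_0P(\hat\beta)\le C\big(|\chi|+\theta^2+\zeta^2\ln(B/\theta^2)\big)+C_\theta\zeta.$$

In both cases, the choice of $\theta$ and $\varepsilon$ makes $B\lambda_0P(\hat\beta)$ smaller than any prescribed absolute constant. By (6) and Proposition 1(i), the same is true of $\nu$ and $t$, and

$$t\le C(\zeta+\nu^2). \tag{22}$$

In particular $\|\hat\beta-\bar\beta\|_2\le Bt\le B/4$. At most $S/4$ groups of $\hat\beta$ can then differ from those of $\bar\beta$ by $B/(2\sqrt S)$ or more. It follows that $P(\hat\beta)\ge\frac38P(\bar\beta)$, so $\delta$ is small in both cases.

*Step 2: a sharper bound on $\nu$.* Optimality and the convexity of $f$ give

$$B\lambda(P(\hat\beta)-P(\bar\beta))\le-\frac1N\sum_i\ell'(z_i)\Delta_i\le C_\theta\zeta+C\theta^2|s|+C\theta\nu(\rho+\nu).$$

Here we used (21) outside $\mathcal T$ and Lemma 3(a) on $\mathcal T$. By (22), the right side is at most $C_\theta\zeta+C\theta\nu^2$.

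We multiply by $\lambda_0/\lambda\le C$ and apply (11). Since $B\lambda_0S^{1-q/2}\rho^q=(B\eta)^{1-q/2}\rho^q\le B\eta+\rho^2$, we get

$$B\lambda_0T/2\le2\delta|s|+B\eta+\rho^2+C_\theta\zeta+C\theta\nu^2.$$

By (6) and (22), this yields $\nu^2\le3B\eta+C_\theta\zeta+C(\delta+\theta+\nu^2)\nu^2$. The last term is absorbed, so $\nu^2\le C_\theta(\zeta+B\eta)$.

*Step 3: the bias.* By Step 1, (17) and Proposition 1(iv),

$$q\delta\le CqB\lambda P(\hat\beta)=-CB\hat\beta^T\nabla f(\hat\beta)\le C(|\chi|+t+\nu^2).$$

Lemma 2, (22) and Step 2 now give (20). $\square$

The term $\eta$ is unavoidable for every estimator. We include the routine argument, which follows [11,18], because $D$ depends on the random design. Let $\Theta$ be the set of vectors of Euclidean norm $B$ with at most $S$ nonzero groups.

**Proposition 3.** *Assume (B), $S\ge2$ and $B\eta\le c$. For every estimator $\tilde\beta$, there is $\bar\beta\in\Theta$ such that $\mathbb P(D(\tilde\beta)\ge c\eta)\ge3/4$.*

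**Proof.** Form $S-1$ disjoint blocks of $\lfloor r/S\rfloor$ groups, leaving out $\mathcal G_1$. Each block carries at least $e^{cL}$ unit vectors, each supported on one group, with mutual distances at least $1/2$. The Gilbert–Varshamov bound gives words of length $S-1$ over this alphabet that differ pairwise in at least half of their positions. After normalization, we obtain unit vectors $v^1,\dots,v^M$ with mutual distances at least $1/3$ and $cSL\le\ln M\le SL$.

Take a unit vector $v^0$ supported on $\mathcal G_1$ and a small absolute $\alpha$. Put

$$\varrho^2=\alpha B\eta,\qquad \beta^l=\sqrt{B^2-\varrho^2}\,v^0+\varrho v^l\in\Theta.$$

With $\bar\beta=\beta^l$, the decomposition of any other $\beta^{l'}$ has $t\le4\varrho$ and $\rho\ge\varrho/6$. By Proposition 1, the divergence between the two laws of the sample is $n\mathcal E(\beta^{l'})\le C\alpha SL$. By Fano's inequality, every test has average error probability at least $1-(C\alpha SL+\ln2)/\ln M\ge0.9$.

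Define the observable pseudometric

$$\mathsf d(\beta,\beta')^2=\frac1n\sum_i(\sigma(X_i\beta)-\sigma(X_i\beta'))^2.$$

Under $\beta^l$ and given $\mathcal Z$, the $\Delta_i$ attached to $\beta^{l'}$ are independent Gaussian variables. Each satisfies $|\Delta_i|\ge\varrho/10$ with probability at least $1/2$. By Hoeffding's inequality, with probability at least $1-Ce^{-SL}-Me^{-cN}\ge0.9$, this occurs on a quarter of $I_+$ for every $l'\ne l$. In that case $\mathsf d(\beta^l,\beta^{l'})^2\ge c\varrho^2/B=c\alpha\eta$.

Consider the test that picks the $\beta^l$ nearest to $\tilde\beta$ in $\mathsf d$. If it errs on this event, Pinsker's inequality gives $D(\tilde\beta)\ge2\mathsf d(\tilde\beta,\beta^l)^2\ge c\alpha\eta$. For some $l$, this has probability at least $0.8$. $\square$

**Corollary 2.** *Assume (B), $S\ge2$ and $n\ge CSL\,B^{(2+q)/(2-q)}$. Then, with absolute constants and for every $0<q\le1$,*

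$$\inf_{\hat\beta}\ \sup_{\bar\beta\in\Theta}\ \operatorname{median}D(\hat\beta)\ \asymp\ \eta+q^2\eta^{2-q}B^{1+q},$$

*where the infimum is over all estimators that choose $\lambda>0$ from the data and return a global minimizer of (1).*

**Proof.** Corollary 1(a) gives the upper bound. Theorem 3(a) and Proposition 3 give the lower bound. $\square$

**Remark 3.** Under the assumptions of Corollary 2, a fixed $q<1$ attains the minimax rate $\eta$ if and only if $n\gtrsim SL\,B^{(1+q)/(1-q)}$. For $q=1/2$, the exponent used in the experiments of [1], the requirement is $n\gtrsim SL\,B^3$. For $q=1$, the best rate is $\eta B^2$. By Theorem 3(b), the requirement for fixed $q<1$ remains necessary along every sequence with $n/(SL\,B\ln(eB))\to\infty$.

## 4. Conclusions

We proved an oracle inequality and a global recovery bound for model (1) with Gaussian design, allowing sampling noise, $d\gg n$ and unbounded log-odds. The error splits into a selection term and a shrinkage term along the true coefficient vector. Under the assumptions of Corollary 2, the resulting rate $\eta+q^2\eta^{2-q}B^{1+q}$ cannot be improved by any choice of $\lambda$. This quantifies what is gained by lowering $q$ when the signal is strong.

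Several questions remain open. Only Proposition 2 covers arbitrary designs. The lower bounds concern the in-sample error $D$ with $p=2$, and we do not determine the exact rate when $\eta B^{(2+q)/(2-q)}$ is large. Our upper bounds apply to points of the level set, and we do not prove that the ADMM algorithm of [1] reaches it.
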